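# HILBERT BASES AND CARATHÉODORY'S THEOREM: A SHORT PROOF IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sebő (1990) proved that a pointed rational cone of dimension at most three is covered by unimodular cones generated by elements of its Hilbert basis. We give a short, self-contained proof of this theorem, including its algorithmic part. The original proof counts lattice points and compares determinants; here one inequality between coefficient sums replaces both. Sebő's bound $2n-2$ for pointed rational cones in $\mathbb R^n$, $n\ge2$, is proved on the way, by a condensed form of his argument.

## 1. Introduction

Carathéodory's theorem writes every vector of a cone in $\mathbb R^n$ with at most $n$ generators. Cook, Fonlupt and Schrijver (1986) asked how many Hilbert basis elements an integer vector needs when the coefficients must be integers, and showed that $2n-1$ suffice. Sebő (1990) lowered this to $2n-2$, and solved the problem in a strong form up to dimension three. The purpose of this note is to simplify the proof of the latter result.

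Throughout, $K\subseteq\mathbb R^n$ is a *pointed rational cone*: it is generated by finitely many integer vectors and contains no line. Its *Hilbert basis* $H$ consists of the non-zero integer vectors of $K$ that are not sums of two such vectors. We take for granted only the classical facts that $H$ is finite and that every integer vector of $K$ is a sum of elements of $H$, repetitions allowed (Schrijver (1986), Section 16.4).

Let $S\subseteq\mathbb Z^n$ be linearly independent. The *coordinates* of $x=\sum_{a\in S}\gamma_a a$ are the numbers $\gamma_a$, and its *height* is $\mathrm{ht}(x):=\sum_{a\in S}\gamma_a$. The *parallelepiped* $\mathrm{par}(S)$ is the finite set of integer vectors in the span of $S$ whose coordinates all lie in $[0,1)$. For an integer vector $x$ in this span, rounding down gives

$$x=\sum_{a\in S}\lfloor\gamma_a\rfloor a+p,\qquad p\in\mathrm{par}(S).\tag{1.1}$$

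We call $S$ *unimodular* if $\mathrm{par}(S)=\{0\}$. By (1.1), $S$ is then the Hilbert basis of $\mathrm{cone}(S)$. If in addition $|S|=n$, then $S$ is a basis of the lattice $\mathbb Z^n$, so its determinant is $\pm1$.

We call a linearly independent set $S\subseteq\mathbb Z^n$ *lattice-free* if every non-zero element of $\mathrm{par}(S)$ has height greater than 1. If $S$ is lattice-free and $p\in\mathrm{par}(S)\setminus\{0\}$ has exactly $t$ positive coordinates, then

$$1<\mathrm{ht}(p)<t-1,\qquad\text{and in particular } t\ge3.\tag{1.2}$$

To see this, subtract $p$ from the sum of the $t$ elements of $S$ that occur in it. The result is a non-zero element of $\mathrm{par}(S)$, so its height $t-\mathrm{ht}(p)$ exceeds 1. This use of symmetry is Sebő's; for related height bounds see Ewald and Wessels (1991) and Liu, Trotter and Ziegler (1993).

Sebő proposed the following three statements. Each also asks that the subset of $H$ in question be computable in polynomial time, given $H$ and an integer vector $w\in K$.

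**Conjecture A** *Each integer vector $w\in K$ is a non-negative integer combination of at most $n$ elements of $H$.*

**Conjecture B** *If $\dim K=n$, each $w\in K$ lies in a cone generated by $n$ elements of $H$ with determinant $\pm1$.*

**Conjecture C** *If $H$ is linearly dependent, each integer vector $w\in K$ lies in a cone whose Hilbert basis is a proper subset of $H$.*

They fail for $n=6$ (Bruns and Gubeladze (1999); Bruns, Gubeladze, Henk, Martin and Weismantel (1999)). Theorem 2.2 of Sebő (1990) says that they hold for $n\le3$. His argument is reproduced in Chapter 2 of Bruns and Gubeladze (2009). Aguzzoli and Mundici (1994) and Bouvier and Gonzalez-Sprinberg (1995) found the result again, with refinements, in toric geometry. In that subject lattice-free triples are usually handled through White's (1964) classification of empty lattice tetrahedra, and the subdivision used below is familiar from Danilov (1983).

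Sebő first reduces the problem to a lattice-free triple, whose determinant has absolute value $\Delta$, say. He then takes four steps:

1. The Hermite normal form shows that the parallelepiped has $\Delta$ elements.
2. Their heights are shown to be pairwise different.
3. Cramer's rule and the pigeonhole principle give an element $h$ of height $1+1/\Delta$.
4. A comparison of determinants shows that subdividing at $h$ creates no new Hilbert basis elements.

We keep the reduction and subdivide at the same vector $h$, but need none of these four steps. The conclusion follows directly from the fact that *$h$ is a lowest non-zero element of the parallelepiped*, whatever its height may be. This argument, Lemma 3.2, is the contribution of the note; I have not found it in the literature. It uses no determinants, counting formulas or classification.

Section 2 contains the reduction, which also gives the bound $2n-2$. Section 3 proves the three-dimensional theorem. Section 4 contains complements that the proofs do not need.

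## 2. The bound $2n-2$

The following is Theorem 2.1 of Sebő (1990), where the necessary assumption $n\ge2$ is implicit.

**Theorem 2.1** *Let $K\subseteq\mathbb R^n$, $n\ge2$, be a pointed rational cone with Hilbert basis $H$. Every integer vector of $K$ is a non-negative integer combination of at most $2n-2$ elements of $H$.*

We prepare the proof with a lemma that holds in every dimension.

**Lemma 2.2** *Every $w\in K$ lies in $\mathrm{cone}(S)$ for a lattice-free set $S\subseteq H$ with the following property: any expression of a non-zero $p\in\mathrm{par}(S)$ as a sum of elements of $H$ has at most $|S|-2$ terms.*

**Proof.** List $H$ as $h_1,\dots,h_k$ in order of non-increasing Euclidean length. A *representation* of $w$ is a real vector $\lambda\ge0$ with $\sum\lambda_ih_i=w$. The representations form a non-empty set, which is compact because $K$ is pointed. Hence there is a unique *best* representation, for which

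$$\Big(\sum_i\lambda_i,\,-\lambda_1,\dots,-\lambda_k\Big)$$

is lexicographically largest. Let $\lambda$ be this representation, and let $S:=\{h_i:\lambda_i>0\}$ be its *support*. Then

(2.1) *every non-negative combination of $S$ is the best representation of the vector it represents.*

Indeed, if $\gamma$ is such a combination and $\delta$ is a better representation of the same vector, then $\lambda+\varepsilon(\delta-\gamma)$ is a better representation of $w$ for small $\varepsilon>0$.

It follows that $S$ is linearly independent. Otherwise the positive and negative parts of a linear relation would be two different best representations of one vector.

Now let $p=\sum\gamma_ih_i$ be a non-zero element of $\mathrm{par}(S)$, where $\gamma$ vanishes outside $S$. Write $p$ in any way as a sum of $m$ elements of $H$. By (2.1),

$$1\le m\le\mathrm{ht}(p).\tag{2.2}$$

Suppose $\mathrm{ht}(p)=1$. Then $m=1$, say $p=h_j$, and $p$ is a convex combination of $S$ with at least two positive coefficients. So $h_j$ is strictly shorter than the first $h_i$ with $\gamma_i>0$, whence $j>i$. This makes the representation $p=1\cdot h_j$ better than $\gamma$, contrary to (2.1).

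Thus $S$ is lattice-free, and (2.2) and (1.2) give $m<|S|-1$.

Q.E.D.

**Proof of Theorem 2.1.** For an integer vector $w\in K$, take $S$ from Lemma 2.2 and apply (1.1) to $w$. The rounded part uses at most $n$ elements of $H$, and the remainder $p$ at most $n-2$ more.

Q.E.D.

**Remark:** The ideas of this section are not new. Maximizing $\sum\lambda_i$ is due to Cook, Fonlupt and Schrijver. Sebő suggests breaking ties by length in the second remark after his Theorem 2.1. Lexicographic rules are standard for triangulations (De Loera, Rambau and Santos (2010)). The only saving is that independence, lattice-freeness and (2.2) all follow from the single exchange (2.1), without basic solutions or pivoting.

## 3. Dimension three

**Theorem 3.1** *Let $K$ be a pointed rational cone of dimension at most 3, with Hilbert basis $H$. Every $w\in K$ lies in $\mathrm{cone}(S)$ for some unimodular $S\subseteq H$.*

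The proof shrinks the parallelepiped by means of the following lemma.

**Lemma 3.2** *Let $S=\{a,b,c\}$ be lattice-free, and let $h$ be a non-zero element of $\mathrm{par}(S)$ of least height. Then $\{a,b,h\}$ is lattice-free, and*

$$\mathrm{par}(a,b,h)\subseteq\mathrm{par}(a,b,c)\setminus\{h\}.$$

**Proof.** Coordinates and heights refer to $S$. By (1.2) all three coordinates of $h$ are positive. Let $\eta\in(0,1)$ be its $c$-coordinate. Since $\eta\neq0$, the vectors $a,b,h$ are linearly independent.

If an integer vector $x\in\mathrm{cone}(S)$ has a non-integer coordinate, its remainder in (1.1) is non-zero, and so has height at least $\mathrm{ht}(h)$. Therefore

$$\mathrm{ht}(x)\ge\mathrm{ht}(h),\qquad\text{and}\qquad\mathrm{ht}(x)\ge1+\mathrm{ht}(h)>2\ \text{ if }x\notin\mathrm{par}(S).\tag{3.1}$$

Let $p=\alpha a+\beta b+\gamma h$, with $0\le\alpha,\beta,\gamma<1$, be a non-zero element of $\mathrm{par}(a,b,h)$. Put $q:=a+b+h-p$. Both $p$ and $q$ are integer vectors of $\mathrm{cone}(S)$, and both have a coordinate strictly between 0 and 1. For $q$ it is the $c$-coordinate $(1-\gamma)\eta$. For $p$ it is the $c$-coordinate $\gamma\eta$ if $\gamma>0$, and one of $\alpha,\beta$ if $\gamma=0$.

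Applying (3.1) to $q$, we get

$$\mathrm{ht}(p)=2+\mathrm{ht}(h)-\mathrm{ht}(q)\le2.\tag{3.2}$$

Applying (3.1) to $p$, we conclude that $p\in\mathrm{par}(S)$. Also $p\ne h$, since $\gamma<1$. Finally,

$$\alpha+\beta=\mathrm{ht}(p)-\gamma\,\mathrm{ht}(h)\ge(1-\gamma)\,\mathrm{ht}(h)>1-\gamma,$$

so $\{a,b,h\}$ is lattice-free.

Q.E.D.

**Proof of Theorem 3.1.** Call a set $S\subseteq H$ *good* if it is lattice-free and $\mathrm{par}(S)\subseteq H\cup\{0\}$. The set given by Lemma 2.2 is good, because $|S|-2\le1$. Among the good sets with $w\in\mathrm{cone}(S)$, choose one whose parallelepiped is minimal under inclusion.

Suppose $\mathrm{par}(S)\ne\{0\}$. By (1.2), $S$ has three elements $a,b,c$. Take $h$ as in Lemma 3.2; it belongs to $H$ since $S$ is good. Subtract from $w$ the largest real multiple of $h$ that leaves all coordinates non-negative. One coordinate, say that of $c$, is then zero, so $w\in\mathrm{cone}(a,b,h)$. By Lemma 3.2, the set $\{a,b,h\}$ is good and has a strictly smaller parallelepiped, a contradiction.

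Q.E.D.

Sebő's formulation follows at once.

**Corollary** *Conjectures A, B and C, with their polynomial time assertions, hold for $n\le3$.*

**Proof.** Let $d:=\dim K$. Theorem 3.1 covers $K$ by finitely many closed cones. Those of dimension less than $d$ are nowhere dense in $K$, so the others already cover $K$. Hence we may require $|S|=d$ in the theorem.

Such a set $S$ proves Conjecture A by (1.1). It proves Conjecture B because its determinant is $\pm1$ when $d=n$. It proves Conjecture C because it is a linearly independent Hilbert basis, and so differs from $H$ when $H$ is dependent.

To find $S$, try the at most $|H|^3$ subsets of $H$ of size $d$ (the case $K=\{0\}$ being trivial). For each, test linear independence, whether $w$ has non-negative coordinates, and whether every element of $H$ has integer coordinates. The last condition is equivalent to unimodularity, by (1.1) and because the elements of $\mathrm{par}(S)$ are sums of elements of $H$.

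Q.E.D.

## 4. Further remarks

### I. Triangulations

Sebő's theorem is often quoted in a stronger form: *a pointed rational cone of dimension at most 3 has a triangulation into cones generated by unimodular subsets of $H$.* The same two lemmas prove this.

Let $\mathcal T$ be the family of supports of best representations. By (2.1), $\mathcal T$ is closed under taking subsets, and each vector of $K$ is a strictly positive combination of exactly one member. In other words, $\mathcal T$ triangulates $K$. Its members are good by the proof of Lemma 2.2.

If $S\in\mathcal T$ is not unimodular, it is a triple, and the vector $h$ of Lemma 3.2 lies in the relative interior of its cone. Replace $S$ by the sets $T\cup\{h\}$ with $T\subsetneq S$. This stellar subdivision leaves the boundary of $\mathrm{cone}(S)$ unchanged, so we again have a triangulation. The new triples are good by Lemma 3.2, and subsets of good sets are good. Each step adds the ray of a new element of $H$. After at most $|H|$ steps, all members are therefore unimodular.

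### II. Computing the combination in Theorem 2.1

Given $H$ and $w$, the best representation is found by $|H|+1$ successive linear programs. Their optimal values have polynomial size, since the final solution has linearly independent support.

The remainder $p$ is then decomposed by repeatedly subtracting an element of $H$ that leaves it in $K$, a condition tested by linear programming. By Lemma 2.2 there are at most $n-2$ subtractions. So the combination is found in polynomial time even for variable $n$, as Sebő also observed.

### III. Limits of the argument

The vector $h$ in Lemma 3.2 cannot be chosen arbitrarily. Let $a=(5,-2,-3)$, $b=(0,1,0)$ and $c=(0,0,1)$. The non-zero elements of $\mathrm{par}(a,b,c)$ are

$$(1,0,0),\quad(2,0,-1),\quad(3,-1,-1),\quad(4,-1,-2),$$

of heights $\frac65,\frac75,\frac85,\frac95$. If we subdivide at the last one, $g$, then $\mathrm{par}(g,b,c)$ contains

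$$\tfrac34g+\tfrac34b+\tfrac12c=(3,-1,-1)+b,$$

which is not in $\mathrm{par}(a,b,c)$.

The dimension is used twice: to obtain a good set from Lemma 2.2, and to obtain the constant 2 in (3.2). Some restriction is unavoidable, since the triangulation in Remark I need not exist in dimension four (Bouvier and Gonzalez-Sprinberg (1995)).
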